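# Generic identifiability of Littlewood's software reliability model: a sharp threshold for random architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure process of Littlewood's model is a Markovian arrival process, and such processes are not identifiable in general. We ask whether the architecture of the software restores identifiability. Let each transfer of control between $n$ modules be allowed independently with a fixed probability $p$. The following holds with probability tending to one. If $p<1/2$, then for generic rates the law of the failure times determines the rates and the architecture, up to relabelling, among all models with no more modules and no more allowed transfers. If $p>1/2$, a generic parameter shares its failure law with a continuum of others on the same architecture. With $r$ types of failure the threshold is $r/(r+1)$. We also prove generic uniqueness for explicit sparse architectures, including all call-and-return trees with at least 27 modules.

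**Keywords:** Identifiability, Markovian arrival process, Software architecture, Random graph, Rigidity.

## 1 Introduction

Architecture-based reliability models are useful because their parameters refer to parts of a program. For the model of [Littlewood, 1975], the filters of [Ledoux, 2005] lead to an EM-algorithm that estimates these parameters from the failure times alone. This presupposes that the failure times determine the parameters, and we examine when they do. The model is as follows.

- The *architecture* is a strongly connected directed graph $G$ without loops, with $n$ vertices (the modules) and $m$ arcs.
- Control moves along the arcs as a continuous-time Markov chain with generator $Q$.
- The active module fails at a constant rate, and each transfer of control fails with some probability.
- Only the failures are observed.

Write $Q=D_0+D_1$, where $D_1$ holds the rates of the events that produce a failure. At no extra cost we allow $r\ge1$ observable types of failure, such as cluster sizes, so that $Q=D_0+\dots+D_r$. Littlewood's model is the case $r=1$. The parameter set $\Theta_G$ consists of the tuples $\theta=(D_0,\dots,D_r)$ such that:

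- the off-diagonal entries of each $D_k$ are positive on the arcs and zero elsewhere;
- the diagonals of $D_1,\dots,D_r$ are positive, and $Q$ is a generator.

Its dimension is $(r+1)m+rn$. As observed in [Ledoux, 2005], EM never alters a zero entry. So the relevant question is identifiability under the zero pattern of $G$. We consider a stronger property, in which the pattern has to be found too.

**Definition.** The architecture $G$ is *recoverable* if the following holds for all $\theta\in\Theta_G$ outside a proper algebraic subset. Any model with at most $n$ modules and at most $m$ arcs that has the same failure law as $\theta$ is a relabelling of $\theta$. The two initial distributions are arbitrary. The competing model may have zero rates and need not be strongly connected.

For $r=1$, a parameter count rules out recoverability when more than about half of the possible arcs are present. Our main result is that this count gives the exact threshold for random architectures.

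The failure process is a Markovian arrival process (MAP). A general MAP has $2n^2-n$ parameters, while its stationary law depends on only $n^2$ numbers [Telek and Horváth, 2007]. Identifiability already fails for two states [Ramírez-Cobo *et al.*, 2010]. The classical positive result concerns Markov-modulated Poisson processes with distinct rates [Rydén, 1996]. There, transfers never fail, so $D_1$ is diagonal and its eigenvectors single out the modules. Results on hidden Markov models with sparse transitions [Sharan *et al.*, 2017] also use emissions attached to states. In Littlewood's model no matrix is diagonal. Zero patterns have been used for phase-type laws on particular graphs [Radulescu *et al.*, 2023], for chains observed at random times [Barsotti *et al.*, 2014] and for compartment models [Meshkat and Sullivant, 2014]. We know of no earlier threshold, or theorem recovering the graph, for MAPs in which every state and every transition can produce an event.

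## 2 Identifiability from the failure process

**Main notation and convention**

- Entry $(i,j)$ of a matrix refers to a transfer from $i$ to $j$, so our matrices are the transposes of those in [Ledoux, 2005]. The column of ones is $\mathbf 1$, and $[A,B]=AB-BA$.
- We write $i\to j$ for an arc, and $i\not\to j$ when $i\ne j$ and there is no such arc. A graph is *two-way* if the reverse of each arc is an arc. The subgraph induced on a set $C$ is $G[C]$.
- For a complex matrix $M$, put $P(M):=(M_{ij})_{i\not\to j}$. The *pattern* of $G$ is the space $W:=\ker P$.
- $\mathcal Y$ is the Zariski closure of $\{P(uv^\top):u,v\in\mathbb C^n\}$. It is a cone. Its points satisfy $Z_{ij}Z_{kl}=Z_{il}Z_{kj}$ whenever all four entries are defined.
- *Generic* means outside a proper algebraic subset. Conjugations and commutators act on tuples $D=(D_0,\dots,D_r)$ componentwise.

### 2.1 Basic material on equivalent models

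Let $x_0$ be the initial distribution. The density of failures of types $k_1,\dots,k_a$ after gaps $t_1,\dots,t_a$, followed by a failure-free period $s$, is

$$x_0^\top e^{t_1D_0}D_{k_1}\cdots e^{t_aD_0}D_{k_a}e^{sD_0}\mathbf 1.\tag{1}$$

Call $D$ *irreducible* if its components have no common invariant subspace other than $0$ and $\mathbb C^n$. This is a Zariski open condition. For strongly connected $G$ it holds generically in $W^{r+1}$: take for $D_0$ the adjacency matrix and for $D_1$ a diagonal matrix with distinct entries. The next lemma is the classical uniqueness of minimal realizations [Schützenberger, 1961].

**Lemma 1** *Let $D\in\Theta_G$ be irreducible. If a model $D'$ with $n'\le n$ modules has the same failure law, then $n'=n$ and $D'=TDT^{-1}$ for some $T$ with $T\mathbf 1=\mathbf 1$.*

*Proof.* The Taylor coefficients of (1) give $x_0^\top w(D)\mathbf 1=x_0'^\top w(D')\mathbf 1$ for every word $w$. By irreducibility, the columns $w(D)\mathbf 1$ span $\mathbb C^n$, and so do the rows $x_0^\top v(D)$. Hence the matrix $(x_0^\top v(D)w(D)\mathbf 1)_{v,w}$ has rank $n$. This forces $n'=n$ and the same spanning properties for $D'$. The families $w(D)\mathbf 1$ and $w(D')\mathbf 1$ therefore satisfy the same linear relations. Define $T$ by $Tw(D)\mathbf 1=w(D')\mathbf 1$. ∎

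### 2.2 A rigidity criterion

A *flex* of $D\in W^{r+1}$ is a tuple $(A_0,\dots,A_r)$ of matrices with zero diagonal such that, for some $Z\in\mathcal Y$,

$$P[A_k,D_k]=Z\quad\text{for all }k,\qquad P[A_k,D_l]=0\quad\text{for }k\ne l.\tag{2}$$

A graph, strongly connected or not, is *rigid* if some $D\in W^{r+1}$ has no nonzero flex. We use three simple facts.

- The flexes form a closed family of cones. Projective space is complete, so for a rigid graph a generic $D$ has no nonzero flex.
- Rigidity is preserved when all arcs are reversed, by transposition.
- Rigidity for $r=1$ implies rigidity for every $r$, because $(A_0,A_k)$ is a flex of $(D_0,D_k)$.

The next proof compares tangent spaces. This idea comes from global rigidity of frameworks [Connelly, 2005] and identifiability of tensors [Chiantini and Ottaviani, 2012].

**Proposition 1** *A strongly connected rigid graph is recoverable.*

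*Proof.* Fix the pattern $W'$ of a graph with $n$ vertices and at most $m$ arcs. Consider the variety

$$\{(T,D)\in GL_n(\mathbb C)\times W^{r+1}:\ TDT^{-1}\in (W')^{r+1}\}.$$

Let $\mathcal I$ be an irreducible component whose projection to $W^{r+1}$ is dominant. At a generic point $(T,D)$ of $\mathcal I$, the differential of this projection is onto and $D$ has no nonzero flex. Put $W'':=T^{-1}W'T$ and $\mathcal O:=\{[A,D]:A\in\mathbb C^{n\times n}\}$.

Every $H\in W^{r+1}$ lifts to a tangent vector $(TA,H)$ of $\mathcal I$, and then $H+[A,D]\in (W'')^{r+1}$. Thus

$$W^{r+1}+\mathcal O\ \subset\ (W'')^{r+1}+\mathcal O.\tag{3}$$

If $[A,D]\in W^{r+1}$, the off-diagonal part of $A$ followed by $r$ zero matrices is a flex, so $A$ is diagonal. The left side of (3) therefore has dimension $(r+1)\dim W+n^2-n$. For every diagonal $\Lambda$ we have $[T^{-1}\Lambda T,D]\in(W'')^{r+1}$. So the right side has dimension at most $(r+1)\dim W'+n^2-n$, and (3) is an equality.

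The space $W''$ is spanned by matrices of rank one. Let $M$ be one of them. For each $k$, the tuple with $M$ in place $k$ and zeros elsewhere belongs to $W^{r+1}+\mathcal O$. This yields a flex with $Z=P(M)$, so $P(M)=0$. Hence $W''\subset W$.

It follows that $[T^{-1}\Lambda T,D]\in W^{r+1}$, so $T^{-1}\Lambda T$ is diagonal for every diagonal $\Lambda$. Thus $T$ is *monomial*, the product of a permutation matrix and a diagonal matrix. This condition is closed in $GL_n(\mathbb C)$, so it holds on all of $\mathcal I$.

Let $\mathcal E$ be the set of $D\in W^{r+1}$ that are reducible, or that a non-monomial $T$ conjugates into a pattern with at most $m$ arcs. There are finitely many patterns and components, so a nonzero polynomial $f$ vanishes on $\mathcal E$.

It remains to restrict to $\Theta_G$. The set $\mathcal E$ is invariant under diagonal conjugation and under adding a scalar matrix to $D_0$. Choose a real $D$ with the positivity properties of $\Theta_G$ and with $f(D)\neq0$. By the Perron–Frobenius theorem applied to $\sum_kD_k$, these two operations bring $D$ into $\Theta_G$. Composing $f$ with the inverse transformation gives a polynomial that vanishes on $\mathcal E\cap\Theta_G$ but not on all of $\Theta_G$.

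For $\theta\in\Theta_G\setminus\mathcal E$, the matrix $T$ of Lemma 1 is monomial and fixes $\mathbf 1$. It is therefore a permutation matrix. ∎

### 2.3 The results

In the random graph $G_{n,p}$, each of the $n(n-1)$ arcs is present independently with probability $p$. For fixed $p>0$ it is strongly connected with probability tending to one.

A *corridor* is a path $v_0\to\dots\to v_6$ that is the only shortest path from $v_0$ to $v_6$ and satisfies $v_4\not\to v_2$.

**Theorem 1** *Fix $r\ge1$ and $p\in(0,1)$.*

*i) Below the threshold. If $p<r/(r+1)$, the probability that $G_{n,p}$ is recoverable tends to one as $n\to\infty$.*

*ii) Above the threshold. Let $G$ be strongly connected with $(r+1)m>(n-1)(rn+1)$, and fix the initial distribution. Then a generic $\theta\in\Theta_G$ has the same failure law as a continuum of other points of $\Theta_G$. If $p>r/(r+1)$, this applies to $G_{n,p}$ with probability tending to one.*

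*iii) Sparse architectures. A strongly connected graph in which every arc lies on a corridor is recoverable. So is every two-way tree with at least 27 vertices.*

The corridor condition covers directed cycles of length at least 7. It also covers two-way grids, in any dimension, with at least 7 vertices on each side.

**Remark 1** Sparsity alone is not enough. In a directed cycle, replace one module by two modules $i\to j$, both entered from its predecessor and both leading to its successor. Then $m=n+2$. With $e_i$ the canonical basis vectors, conjugation by $T_s=(I+se_ie_i^\top)^{-1}(I+se_ie_j^\top)$ preserves $W$, and $T_s\mathbf 1=\mathbf 1$. For irreducible $\theta\in\Theta_G$ and small $s$, the parameters $T_s\theta T_s^{-1}\in\Theta_G$ are distinct and have the same stationary failure law.

*Proof of ii).* The real group $\mathcal H=\{T:T\mathbf 1=\mathbf 1,\ x_0^\top T=x_0^\top\}$ has dimension $(n-1)^2$, and conjugation by $\mathcal H$ preserves (1). The map $(T,\theta)\mapsto T\theta T^{-1}$ sends $\mathcal H\times\Theta_G$ into the space $\{D:Q\mathbf 1=0\}$, of dimension $(r+1)n^2-n$. By the assumed inequality, this is smaller than $\dim\mathcal H+\dim\Theta_G$.

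The rank of the map does not depend on $T$ and is locally constant near a generic $\theta$. So the fibre through $(I,\theta)$ is locally a manifold of positive dimension. Its points have distinct second components, since by Schur's lemma only the identity of $\mathcal H$ commutes with an irreducible $\theta$. Finally, $m/n^2\to p$ in probability for $G_{n,p}$. ∎

By Proposition 1, it remains to prove rigidity in cases iii) and i).

### 2.4 Sparse architectures

In this subsection we may take $r=1$. Put $D(x)=D_0+xD_1$ and $A(x)=xA_0-A_1$. Then (2) implies

$$P[A(x),D(x)]=0.\tag{4}$$

**Lemma 2** *A strongly connected graph in which every arc lies on a corridor is rigid. So is the two-way star with five leaves.*

*Proof. Step 1: a limit system.* Let $D^t(x)$ have diagonal entries $\Delta_i(x)$ of degree at most one. On each arc give it the entry $tE_{ij}(x)$, where $E_{ij}=x-y_{ij}$. We take $(\Delta,y)$ generic.

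Suppose that $D^t$ has a nonzero flex $A^t$, with associated $Z^t$, for every $t>0$. With $d$ the directed distance, write

$$A^t_{ij}=t^{d(i,j)-1}B^t_{ij},\qquad Z^t_{ij}=t^{d(i,j)-1}\widehat Z^t_{ij}.$$

Normalize so that $\|B^t\|=1$. After division by $t^{d(i,j)-1}$, the entries $(i,j)$ of the commutators in (2) and (4) are linear in $B^t$ and polynomial in $t$. Along a sequence $t\to0$ we thus obtain limits $B\ne0$ and $\widehat Z$, with

$$(\Delta_j-\Delta_i)B_{ij}=\sum_kE_{ik}B_{kj}-\sum_kB_{ik}E_{kj}\qquad(i\not\to j).\tag{5}$$

In the first sum $k$ runs over the second vertices of the shortest paths from $i$ to $j$. In the second sum it runs over their penultimate vertices. All $B_{ij}$ have degree at most one in $x$.

On a corridor, the equations (5) for the pairs $(v_i,v_j)$ with $i<j$ involve only such pairs. We claim that, for generic $(\Delta,y)$, the only solutions of this subsystem are

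$$B=cE\ \text{ on the arcs},\qquad B=0\ \text{ on the other pairs}\qquad(c\in\mathbb C).\tag{6}$$

We claim the same for the whole system on the star. Since (6) always gives solutions, it suffices to check each claim for one value of $(\Delta,y)$. Number the vertices concerned by distinct nonnegative integers and take $\Delta_i=2^ix-4^i$. The roots $x_{ij}=2^i+2^j$ of the polynomials $\Delta_i-\Delta_j$ are distinct for distinct unordered pairs.

*Step 2: the corridor $0\to\dots\to6$.* Write $E_s=x-y_s$ for the arc $s\to s+1$. Take $y_s=x_{s,s+2}$ for $s\le4$, and $y_5=x_{36}$. The equations are

$$(\Delta_j-\Delta_i)B_{ij}=E_iB_{i+1,j}-B_{i,j-1}E_{j-1}.$$

For $s\le4$, equation $(s,s+2)$ at $x=y_s$ gives $B_{s,s+1}(y_s)=0$. At $x=y_5$, equation $(3,6)$ gives $B_{46}(y_5)=0$, and then equation $(4,6)$ gives $B_{56}(y_5)=0$. So $B_{s,s+1}=c_sE_s$ for constants $c_s$.

Define $f_0=0$ and $f_{s+1}=f_s+c_s(\Delta_{s+1}-\Delta_s)$. After division by $E_i\cdots E_{j-1}$, the equations become the recursion for divided differences. Hence

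$$\frac{B_{ij}}{E_i\cdots E_{j-1}}=\sum_{l=i}^j\frac{f_l}{\prod_{i\le l'\le j,\ l'\ne l}(\Delta_l-\Delta_{l'})}.$$

If $j-i\ge3$ and $(i,j)\ne(3,6)$, the left side has no pole at $x_{ij}$. Therefore $f_i(x_{ij})=f_j(x_{ij})$. This also holds for $j=i+1$, by definition.

The polynomials $g_i=f_i-c_0(\Delta_i-\Delta_0)$ satisfy the same relations, and $g_0=g_1=0$. They have degree at most one, so each vanishes once it has two roots. Comparison with $g_0$ and $g_1$ gives $g_4=g_5=g_6=0$. Comparison with $g_0$ and $g_4$ gives $g_3=0$. Comparison with $g_1$ and $g_3$ gives $g_2=0$. So all $c_s$ are equal, and (6) follows.

*Step 3: the star.* Let $o$ be the centre and index the leaves modulo 5. Take $y_{io}=x_{i,i+1}$ and $y_{oj}=x_{j+2,j}$. Equation $(i,j)$ shows that $E_{io}B_{oj}-B_{io}E_{oj}$ vanishes at $x_{ij}$. The case $j=i+1$ gives $B_{io}=c_iE_{io}$. The case $i=j+2$ gives $B_{oj}=c'_jE_{oj}$. The two other cases give $c_i=c'_{i+2}=c'_{i+4}$. So all the constants are equal, and (6) follows.

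*Step 4: the constraint $Z^t\in\mathcal Y$.* Return to generic $(\Delta,y)$. For a path $i\to k\to j$ with $i\ne j$, in a corridor or in the star, (6) gives $\widehat Z_{ij}=c(y_{ik}-y_{kj})$.

On a corridor we have $Z^t_{02}Z^t_{46}=Z^t_{06}Z^t_{42}$. The left side carries the factor $t^2$ and the right side at least $t^6$. So $\widehat Z_{02}\widehat Z_{46}=0$, and $c=0$.

On the star we have $\widehat Z_{12}\widehat Z_{34}=\widehat Z_{14}\widehat Z_{32}$. This reads $c^2(y_{1o}-y_{3o})(y_{o2}-y_{o4})=0$, so again $c=0$.

Thus $B$ vanishes on every arc. By (5) and induction on the distance, $B=0$, a contradiction. ∎

We now build larger rigid graphs from smaller ones, in the spirit of the inductive constructions for frameworks and for compartment models [Meshkat and Sullivant, 2014].

**Gluing principle.** Split the vertices into sets $\Gamma$ and $C$ such that $G[\Gamma]$ and $G[C]$ are rigid. Take $D=D^\Gamma\oplus D^C$, where neither block has a nonzero flex. The diagonal blocks of a flex of $D$ are flexes of $D^\Gamma$ and $D^C$, so they vanish. To prove that $G$ is rigid, it suffices to choose the blocks so that the $\Gamma\times C$ and $C\times\Gamma$ parts of every flex vanish too. Reversing all arcs exchanges these two parts. This principle holds for every $r$.

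Call $F\subset C$ *free* if $C$ contains disjoint triples of distinct vertices $(k,j,j')$, one for each $k\in F$, such that $j,j'\notin F$, $k\to j$, and either $k\to j'$ or $j\to j'$.

**Lemma 3** *Let $G[\Gamma]$ and $G[C]$ be rigid for $r=1$. Suppose that for each $v\in\Gamma$ the out-neighbours of $v$ in $C$ form a free set, and that the same is true in the reversed graph. Then $G$ is rigid.*

*Proof.* By (4), the $\Gamma\times C$ part $B$ of $A(x)$ satisfies the linear system

$$(BD^C(x)-D^\Gamma(x)B)_{vj}=0\qquad(v\not\to j).$$

Injectivity is an open condition on $(D^\Gamma,D^C)$, so one example proves it generically. Take $D^\Gamma$ diagonal. The rows of $B$ decouple, and by openness again we may use a different example for each row $v$.

Put the entry 1 on the two arcs of each triple, and 0 on the other arcs of $C$. Choose the diagonal so that the polynomials $\varphi_j=D^C_{jj}(x)-D^\Gamma_{vv}(x)$ have degree one and distinct roots. For $j$ outside the triples, $\varphi_jB_{vj}=0$. In a triple, $B_{vk}=-\varphi_jB_{vj}$, and $-\varphi_{j'}B_{vj'}$ equals $B_{vk}$ or $B_{vj}$. In both cases $\varphi_j\varphi_{j'}$ divides $B_{vk}$, whose degree is at most one. So the three entries vanish. ∎

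*Proof of Theorem 1 iii).* The first assertion follows from Lemma 2. A tree of diameter at most 5 and maximum degree at most 4 has at most $2(1+3+9)=26$ vertices. So a larger tree contains a path with seven vertices or a star with five leaves. Both are rigid as two-way graphs, by Lemma 2. In a two-way tree with at least three vertices, every singleton is free. Lemma 3 therefore allows us to attach the other vertices one at a time. ∎

### 2.5 Random architectures

A free set contains at most a third of $C$, so Lemma 3 cannot reach the threshold. Instead we attach large groups of modules at once. The unknown $Z$ in (2) then costs about one parameter per column, whatever the size of the group.

Let $r$ be arbitrary and assume $\delta:=(r+1)(1-p)-1>0$. We fix constants in the following order.

- Put $\rho_0=\lceil1/\delta\rceil$. Choose an integer $\ell\ge1$ with $p^\ell\le\delta/2$, and put $s=\ell(r+2)\rho_0$.
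- Let $G_0$ be the two-way grid $\{0,\dots,6\}^{2s}$. It has $L=7^{2s}$ vertices and minimum degree $2s$. It is rigid by Lemma 2.
- Put $q=\min(p,1/64)$. Choose $\eta>0$ with $(2r+3)L^2\eta\le\delta/4$ and $L^2\eta\le q(1-p)/2$.
- Choose an integer $h$ with $(1-q^L)^h\le\eta/2$.

Let $\Gamma$ be the vertex set of $G_0$, and let $D^\Gamma$ be a generic tuple with its pattern. For a subspace $U\subset\mathbb C^\Gamma$, put

$$K(U):=U^{r+1}+\{(D^\Gamma_0u,\dots,D^\Gamma_ru):u\in U\}.$$

For $R\subset\Gamma$, the symbol $|_R$ denotes projection on the coordinates carried by the vertices of $R$. Let $\mathbf R$ contain each vertex of $\Gamma$ independently with probability $1-p$.

**Lemma 4** *For every nonzero subspace $U$,*

$$\mathbb E\dim K(U)|_{\mathbf R}\ \ge\ \dim U+1+\delta/2.$$

*Proof.* Write $\rho=\dim U$ and $K=K(U)$. Choose a set $J$ of coordinate functionals that is a basis of the dual of $K$. Counting the elements of $J$ carried by $\mathbf R$ gives

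$$\mathbb E\dim K|_{\mathbf R}\ge(1-p)\dim K\ge(1+\delta)\rho.$$

This settles the case $\rho>\rho_0$.

Let $\rho\le\rho_0$. Since $D^\Gamma$ is irreducible and $\rho<L$, we have $(r+1)\rho+1\le\dim K\le(r+2)\rho_0$.

Take $0\ne u\in U$, and let $S$ be the union of the supports of $u$ and $D_1^\Gamma u$. Suppose that $|S|<s$. In the submatrix of $D^\Gamma_1$ with rows $\Gamma\setminus S$ and columns $S$, each column has more than $|S|$ generic entries. So this submatrix is injective. But it annihilates $u|_S$, a contradiction.

Hence at least $s\ge\ell\dim K$ vertices carry a coordinate that is nonzero on $K$. Expand one such coordinate per vertex in the basis $J$. Some $e\in J$ occurs in the expansions belonging to $\ell$ different vertices. Each of these $\ell$ coordinates is linearly independent of $J\setminus\{e\}$, and $\mathbf R$ contains one of their vertices with probability $1-p^\ell$. Therefore

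$$\mathbb E\dim K|_{\mathbf R}\ge(1-p)(\dim K-1)+1-p^\ell\ge(1+\delta)\rho+1-\delta/2,$$

which is at least $\rho+1+\delta/2$. ∎

**Lemma 5** *Let the vertices of $G$ be split into $\Gamma$ and $C$, where $G[\Gamma]$ is a copy of $G_0$ and $G[C]$ is rigid. Put $c=|C|$ and $R_j=\{i\in\Gamma:i\not\to j\}$ for $j\in C$. Let $C$ be partitioned into cells of size at most $5\sqrt c$. Suppose that the following hold in $G$ and in its reverse.*

*(a) $\sum_{R\subset\Gamma}\big|\#\{j\in C:R_j=R\}-c\,\mathbb P(\mathbf R=R)\big|\le\eta c$.*

*(b) For all $i\in\Gamma$ and $l\in C$, more than $L^2\eta c$ vertices $j\in C$ satisfy $l\to j$ and $i\not\to j$.*

*(c) Take any $h$ disjoint subsets of $C$ of size at most $L$, with all their vertices in different cells. Then all but at most $\eta c$ vertices of $C$ have one of these subsets among their in-neighbours.*

*If $c$ exceeds a constant depending only on $p$ and $r$, then $G$ is rigid.*

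*Proof.* We use the gluing principle with $D^\Gamma$ fixed and generic. Let $B$ be the $\Gamma\times C$ part of $A_0$, with columns $b_j$. Let $z_j$ be the columns of the $\Gamma\times C$ part of $Z$. The family $z=(z_j)$ lies in a variety of dimension at most $L+c$. By (2), for $j\in C$,

$$\Big(\sum_{l\in C}b_l\,(D^C_k)_{lj}-D^\Gamma_kb_j\Big)\Big|_{R_j}=\begin{cases}z_j,&k=0,\\0,&k\ge1.\end{cases}\tag{7}$$

We show that (7) forces $B=0$ for generic $D^C$. Then $z=0$. The corresponding parts of $A_1,\dots,A_r$ then solve (7) with $z=0$, so they vanish too.

Let $\nu$ be the number of free entries of $D^C$. We cover the $D^C$ that admit a solution $B\ne0$ by finitely many constructible sets of dimension less than $\nu$.

Given $B$, choose a subspace $U$ of least dimension such that the set $J_1=\{j:b_j\notin U\}$ has at most $(L-\dim U)\eta c$ elements. The whole space qualifies, so $U$ exists. Put $\rho=\dim U$.

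*Case $\rho=0$.* At most $L\eta c$ columns are nonzero, so these matrices $B$ form a set of dimension at most $L^2\eta c$. Fix one of them and an entry $B_{il}\ne0$. For each vertex $j$ counted in (b), coordinate $i$ of (7) with $k=1$ is a nontrivial affine equation on column $j$ of $D_1^C$. These equations are independent, and there are more than $L^2\eta c$ of them. So the pairs $(B,D^C)$ form a set of dimension less than $\nu$.

*Case $\rho\ge1$.* By minimality, for every hyperplane $U'$ of $U$, more than $\eta c$ columns lie in $U\setminus U'$. For large $c$ we have $5hL\sqrt c<\eta c$. We can thus pick greedily $h$ bases of $U$ among the columns, with all their indices in different cells.

Let $J_2$ be the set of $j$ for which $\{b_l:l\to j,\ l\notin J_1\}$ does not span $U$. By (c), $|J_2|\le\eta c$. Fix $\rho$, $J_1$ and $J_2$, and call $j$ *regular* if $j\notin J_1\cup J_2$. We bound the dimension of the set of solutions $(U,z,B,D^C)$ in three stages.

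1. Choose $U$, $z$, the columns $b_l$ with $l\in J_1$, and the $\nu_1$ free entries of $D^C$ in the rows indexed by $J_1$. This takes at most $L^2+(L+c)+L^2\eta c+\nu_1$ parameters.

2. Choose the other columns $b_j\in U$. In (7), the terms with $l\in J_1$ are already fixed, and the sum over $l\notin J_1$ lies in $U$. So a regular $b_j$ has a prescribed image under the linear surjection
$$U\to K(U)|_{R_j}\big/(U|_{R_j})^{r+1},\qquad u\mapsto(D_k^\Gamma u|_{R_j})_k.$$
It therefore has at most $\rho-\dim K(U)|_{R_j}+(r+1)\dim U|_{R_j}$ parameters. Each remaining column has at most $\rho$.

3. Choose the other $\nu-\nu_1$ entries of $D^C$. For each regular $j$ and each $k$, equation (7) prescribes $\sum_{l\notin J_1}b_l(D_k^C)_{lj}$ on $R_j$. Since $j\notin J_2$, this imposes $\dim U|_{R_j}$ independent affine conditions on column $j$ of $D^C_k$.

The terms $\dim U|_{R_j}$ cancel. The total dimension is at most

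$$\nu+L^2+L+(\rho+1+L^2\eta)c-\min_{\dim U=\rho}\ \sum_{j\text{ regular}}\dim K(U)|_{R_j}.$$

Each term of the sum is at most $(r+1)L$, and at most $(L+1)\eta c$ vertices are not regular. By (a) and Lemma 4, the sum is at least

$$(\rho+1+\delta/2)c-(r+1)L(L+2)\eta c.$$

By the choice of $\eta$, the total is at most $\nu+L^2+L-\delta c/4$. This is less than $\nu$ for large $c$.

The same argument in the reversed graph deals with the $C\times\Gamma$ part. ∎

*Proof of Theorem 1 i).* Let $c_*\ge L^2$ be a large constant. Choose $c_0\in[c_*,c_*+L)$ with $c_0\equiv n\pmod L$.

*Step 1: a rigid seed.* Partition $c_0$ vertices into directed cycles of length 7 or 8. For each ordered pair of distinct cycles, add one arc from the first to the second. All endpoints are chosen uniformly and independently.

This seed is always rigid. Each cycle is rigid by Lemma 2. A vertex has at most one out-neighbour and one in-neighbour on any other cycle, and the triples required by Lemma 3 can be taken along those cycles. So the cycles can be attached one at a time.

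*Step 2: planting.* Let $G^*$ have this seed on its first $c_0$ vertices. Every arc with an endpoint outside the seed is present independently with probability $p$.

For a fixed graph $F$ on $c_0$ vertices, let $N_F$ count the ordered tuples that induce $F$ in $G_{n,p}$. Planting $F$ on a uniformly chosen tuple gives a law with density $N_F/\mathbb EN_F$ relative to $G_{n,p}$. This density tends to 1 in mean square, because $\mathbb EN_F$ is of order $n^{c_0}$ and $\operatorname{Var}N_F=O(n^{2c_0-2})$. There are finitely many possible seeds, and rigidity does not depend on labels. Hence

$$\mathbb P(G_{n,p}\text{ is rigid})=\mathbb P(G^*\text{ is rigid})+o(1).\tag{8}$$

*Step 3: cells.* Each cycle of the seed is a cell. Divide the other vertices deterministically into successive cells. A cell preceded by $c'$ vertices is given a size that is a multiple of $L$ and lies in $[\sqrt{c'},5\sqrt{c'}]$. To do this, take all remaining vertices if there are at most $5\sqrt{c'}$ of them, and otherwise take the least admissible size. Below, $\kappa$ denotes positive constants depending only on $p$ and $r$.

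Such a cell can be partitioned into induced copies of $G_0$, except with probability $O(e^{-\kappa\sqrt{c'}})$. Indeed, split it into $L$ parts of size $t$, and extend $t$ partial copies by one part at a time. A partial copy and a vertex of the next part are compatible with probability at least $\min(p,1-p)^{2L}$. These events are independent and depend on arcs not yet examined. By Hall's theorem and the usual union bound, a perfect matching exists except with probability $O(e^{-\kappa t})$.

*Step 4: growth.* Attach these copies of $G_0$ to the seed one at a time, cell by cell. Consider a cell preceded by $c'$ vertices. While its copies are being attached, the current set $C$ has $c'+O(\sqrt{c'})$ vertices.

We check (a), (b) and (c) simultaneously for all choices of $\Gamma$ in this cell, of $R$, $i$ and $l$, and of the $h$ subsets. The number of choices is polynomial in $c'$.

Fix one choice. Discard the vertices $j$ in the current cell or in a cell containing a chosen vertex. This changes each count by $O(\sqrt{c'})$. For every remaining $j$:

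- $R_j$ has the law of $\mathbf R$;
- the event $\{l\to j,\ i\not\to j\}$ has probability at least $q(1-p)\ge2L^2\eta$;
- the probability that none of the $h$ subsets lies among the in-neighbours of $j$ is at most $(1-q^L)^h\le\eta/2$.

The last point holds because arcs into $j$ from different cells are independent, and each has probability at least $q$.

The contributions of different cells to each count are independent, and the squares of the cell sizes sum to at most $5(c')^{3/2}$. By Hoeffding's inequality, a deviation by a fixed positive multiple of $c'$ has probability $O(e^{-\kappa\sqrt{c'}})$. After decreasing $\kappa$, the same bound covers the union over all choices. It also applies to the reversed graph.

Outside these events, Lemma 5 applies at every step. Therefore

$$\mathbb P(G^*\text{ is not rigid})=O\Big(\sum_{c'\ge c_*}e^{-\kappa\sqrt{c'}}\Big),$$

uniformly in large $n$. Use (8), let $n\to\infty$, and then let $c_*\to\infty$. Thus $G_{n,p}$ is rigid and strongly connected with probability tending to one. Proposition 1 completes the proof. ∎

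## 3 Conclusion

The zero entries that the EM-algorithm preserves can remove the whole ambiguity of a MAP representation. For large random architectures in Littlewood's model, they do so generically at every fixed arc density below one half, and at none above it. For a generic parameter on a recoverable architecture, any fitted model on that architecture that reproduces the failure law has the true rates, up to relabelling. The filtered sojourn times and failure counts of [Ledoux, 2005] then refer to actual modules and interfaces.

Our statements concern the exact failure law, generic parameters and competitors with no more modules and arcs. They give no sample size, and they do not say that EM reaches the global maximum of the likelihood. We have not treated the critical density $p=r/(r+1)$, and we have not tried to optimize the constants 7 and 27. A combinatorial description of all recoverable architectures remains open.

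## References

- [Barsotti *et al.*, 2014] F. Barsotti, Y. De Castro, T. Espinasse, and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384, 2014.
- [Chiantini and Ottaviani, 2012] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, pages 1018–1037, 2012.
- [Connelly, 2005] R. Connelly. Generic global rigidity. *Discrete and Computational Geometry*, pages 549–563, 2005.
- [Ledoux, 2005] J. Ledoux. Towards a filter-based EM-algorithm for parameter estimation of Littlewood's software reliability model. In *Applied Stochastic Models and Data Analysis*, 2005.
- [Littlewood, 1975] B. Littlewood. A reliability model for systems with Markov structure. *Applied Statistics*, pages 172–177, 1975.
- [Meshkat and Sullivant, 2014] N. Meshkat and S. Sullivant. Identifiable reparametrizations of linear compartment models. *Journal of Symbolic Computation*, pages 46–67, 2014.
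- [Radulescu *et al.*, 2023] O. Radulescu, D. Grigoriev, M. Seiss, M. Douaihy, M. Lagha, and E. Bertrand. Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593, 2023.
- [Ramírez-Cobo *et al.*, 2010] P. Ramírez-Cobo, R.E. Lillo, and M.P. Wiper. Nonidentifiability of the two-state Markovian arrival process. *Journal of Applied Probability*, pages 630–649, 2010.
- [Rydén, 1996] T. Rydén. On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *Journal of Applied Probability*, pages 640–653, 1996.
- [Schützenberger, 1961] M.P. Schützenberger. On the definition of a family of automata. *Information and Control*, pages 245–270, 1961.
- [Sharan *et al.*, 2017] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. arXiv:1711.02309, 2017.
- [Telek and Horváth, 2007] M. Telek and G. Horváth. A minimal representation of Markov arrival processes and a moments matching method. *Performance Evaluation*, pages 1153–1168, 2007.
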